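# On the limits of constraint aggregation for mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poirion, Vu and Liberti showed that a feasible linear Diophantine system can be aggregated, in polynomial time, into an equivalent system with the fewest possible equations. We prove that this fails, even approximately, when some variables are continuous. There exist mixed 0–1 systems of $m$ equations, with polynomially many variables and polynomially bounded coefficients, that can be aggregated into $O(\log^4 m)$ equations, while every equivalent aggregation of polynomial binary length keeps $(1-o(1))m$ equations. There exist others that can be aggregated into two equations, while polynomial length requires $\Omega(\sqrt m/\log^2 m)$ equations. The bounds need no complexity assumption.

## 1. Introduction

We study the bounded mixed-integer system

$$
(F)=\left\{\begin{array}{l} Ax+Gy=b\\ 0\le x\le \bar x,\quad 0\le y\le \bar y\\ x\in\mathbb Z^n,\quad y\in\mathbb R^p\end{array}\right.
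$$

with $m$ equations and integer data. We call it a *mixed 0–1 system* when all the upper bounds equal one. A matrix $T\in\mathbb Q^{k\times m}$ defines the *aggregated system*

$$
(F_T)=\left\{\begin{array}{l} TAx+TGy=Tb\\ 0\le x\le \bar x,\quad 0\le y\le \bar y\\ x\in\mathbb Z^n,\quad y\in\mathbb R^p.\end{array}\right.
$$

Its *size* is $k$, and its *length* is the number of bits needed to write it in binary. As in [13], $T$ and $(F_T)$ are *strong* if $(F_T)$ has no solutions besides those of $(F)$.

For example, let $x\in\{0,1\}$ and $y\in[0,1]^2$. The equations $y_1=x$, $y_2=x$ have the strong aggregation $y_1+y_2=2x$. The equations $2y_1=x$, $2y_2=x$ have none of size one: for $x=1$, any single combination of them holds on a whole segment through $(\frac12,\frac12)$.

In [3], Bradley proves that size one can always be reached for a bounded system without continuous variables. In [15], Rosenberg treats unbounded non-negative integer variables and reaches size $r+1$, where $r$ is the dimension of the lineality space of the cone generated by $A$. In [9], Kannan gives a polynomial-time aggregation for non-negative $A$. In [13], Poirion, Vu and Liberti reach Rosenberg's size in polynomial time, and show that it is the minimum for feasible systems with $r<m$. In [17], Veselov and Shevchenko show that the coefficients may have to grow exponentially (see also [16]), but such coefficients still have polynomial length. Rows of mixed systems are aggregated in practice to generate cutting planes, for instance by Marchand and Wolsey in [11].

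In this paper we ask how much of the main theorem of [13] extends to mixed systems. The obvious extension keeps $\operatorname{rank}(G)$ equations and aggregates the remaining, purely integer, ones. We prove that, in the worst case, polynomial length allows essentially nothing better, even when the minimum size is very small.

- For every $\varepsilon>0$ and every polynomial bound on the length, there are mixed 0–1 systems of minimum size $O(\log m)$ for which every strong aggregation within that bound keeps more than $(1-\varepsilon)m$ equations. Hence no polynomial-time algorithm can always output a strong aggregation whose size is within a factor $o(m/\log m)$ of the minimum. Doing nothing achieves the factor $m$.
- There are mixed 0–1 systems with a strong aggregation of size two for which polynomial length forces size $\Omega(\sqrt m/\log^2m)$. Two is the least such value: if a bounded system has a strong aggregation of size one, it has one of polynomial length.

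We know of no earlier superpolynomial lower bound on the length of an aggregation. The closest results we know concern other problems. In [7], Goodman, Pollack and Sturmfels show that planar order types can require coordinates of exponential length, and Khachiyan's example does the same for semidefinite programs (see [12]). Both rest on repeated squaring, which we also use. In those results the dimension is prescribed. Here the large numbers must persist when the number of equations is allowed to grow from $O(\log m)$ to almost $m$.

The proof views a strong aggregation of size $k$ as a subspace of dimension at most $k$ that meets each member of a family of open cones. We choose the cones, in part at random, so that such a subspace contains a vector whose coordinates fill a matrix close to rank $k$. This matrix contains many Toeplitz blocks. Each block either has full row rank, which costs equations, or roughly squares a coordinate, which doubles the number of bits.

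Section 3 gives the upper bounds. Section 4 relates aggregations to families of cones, and Section 5 proves the lower bounds. Section 6 extends them to unbounded systems with a pointed cone, to weak aggregation, and to equivalent systems that are not assumed to be aggregations.

## 2. Notation

Logarithms are in base two, and $e_i$ is the $i$th unit vector. Distances are Euclidean. For a Laurent polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. We identify a vector $\gamma$ with the linear form $w\mapsto\gamma^\top w$. The *residual* of $(F)$ at $(x,y)$ is $Ax+Gy-b$.

The length of a reduced fraction $a/q$ is $\lceil\log(|a|+1)\rceil+\lceil\log(q+1)\rceil$. The length of a system is the sum of the lengths of its data. A system with $m$ equations and integer data is *small* if its number of variables and the absolute values of its data are at most $m^{C_0}$, where $C_0$ is a sufficiently large absolute constant. A small system has length $m^{O(1)}$.

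## 3. Upper bounds for bounded mixed systems

We first record what the purely integer method gives.

**Proposition 1.** *A strong aggregation matrix of size at most $\operatorname{rank}(G)+1$ for $(F)$ can be computed in polynomial time.*

*Proof.* After Gaussian elimination, only $\operatorname{rank}(G)$ equations involve $y$. Scale the others to have integer coefficients, and let the integer $M$ exceed the absolute values of their residuals on the box. Their sum with multipliers $1,M,M^2,\dots$ holds at an integer $x$ of the box only if each of them does. ∎

The next proposition bounds the length needed at any attainable size. For $k=1$ it is the familiar replacement of a vector by a short one with the same signs on a given set (compare [6]).

**Proposition 2.** *Let $(F)$ have length $\psi$ and a strong aggregation of size $k\le m$. Then it has one of size $k$ and length at most $\psi^{O(1)}k^{O(km)}$. For $k=1$ this length is polynomial.*

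*Proof.* For each integer $x$ in the box, let $V_x$ be the set of non-zero residuals at the points $(x,y)$, where $y$ is a vertex of its box. A matrix $T$ is strong if and only if $\ker T\cap\operatorname{cone}(V_x)=\{0\}$ for all $x$. By Carathéodory's theorem, applied in $\mathbb R^m$ and then in $\mathbb R^k$, this means that $0\notin\operatorname{conv}(TJ)$ for every $x$ and every linearly independent $J\subseteq V_x$ with $|J|\le k+1$. This condition is open in $T$.

Let $V$ consist of the unit vectors and the elements of all the $V_x$. For each linearly independent $k$-tuple $I$ from $V$, $\det(TI)$ is a non-zero polynomial in $T$. By openness, there is a strong $T$ for which none of these determinants vanishes.

Any $\tilde T$ that gives them the same signs is also strong. Indeed, if $|J|\le k$, then $J$ extends to some $I$, so $\tilde TJ$ is linearly independent. If $|J|=k+1$, the signs of the maximal minors of $\tilde TJ$ determine whether $0\in\operatorname{conv}(\tilde TJ)$.

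It remains to solve a feasible system of strict inequalities of degree $k$ in $km$ unknowns, with integer coefficients of length $\psi^{O(1)}$. For $k=1$ it is linear, and Cramer's rule gives a solution of polynomial length. For $k\ge2$ we use the following result of [2]: a non-empty set defined by strict inequalities of degree at most $k$ in $v$ unknowns, with integer coefficients of length at most $\tau$, contains a rational point whose coordinates have length $\tau k^{O(v)}$. ∎

## 4. Strong aggregation and transversals

In this section, $\Gamma_1,\dots,\Gamma_n$ are non-empty finite subsets of $\mathbb Z^D$.

**Definition 1.** A subspace $W\subseteq\mathbb R^D$ is a *transversal* of the family $(\Gamma_i)$ if, for each $i$, it contains a vector $w$ with $\gamma^\top w>0$ for all $\gamma\in\Gamma_i$.

**Definition 2.** A mixed system with $m\ge D$ equations, with or without upper bounds, *encodes* $(\Gamma_i)$ if there are a number $\theta>0$ and 0–1 vectors $x^i$, $y^{i,\gamma}$ within the bounds such that
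$$Ax^i+Gy^{i,\gamma}-b=-\theta\,(\gamma,0)\qquad\text{for all } i \text{ and all }\gamma\in\Gamma_i .$$

We first show that a short aggregation gives a transversal with well-scaled vectors.

**Lemma 1.** *Assume that $(\Gamma_i)$ has a transversal, and that a system encoding it has a strong aggregation of size $k$ and length $\varphi$. Then some subspace $W$ of dimension at most $k$ contains, for each $i$, a vector $w$ with*
$$1\le\gamma^\top w\le 2^{2k\varphi}\qquad\text{for all }\gamma\in\Gamma_i .$$

*Proof.* Let $T'$ consist of the first $D$ columns of the aggregation matrix $T$, and let $W$ be its row space. Fix $i$, and suppose that a convex combination $\sum_{\gamma\in\Gamma_i}\pi_\gamma T'\gamma$ is zero. Then $(x^i,\sum\pi_\gamma y^{i,\gamma})$ solves the aggregated system. Its residual in the original system is $-\theta(\sum\pi_\gamma\gamma,0)$, which is non-zero because a transversal exists. This contradicts the assumption that $T$ is strong, so $0\notin\operatorname{conv}(T'\Gamma_i)$.

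Let $\delta$ be the product of all the denominators in the aggregated system, and put $p_\gamma=\theta\delta T'\gamma$. Up to sign, $p_\gamma$ is $\delta$ times the residual of the aggregated system at a 0–1 point. Hence it is an integer vector and $\|p_\gamma\|_\infty\le2^\varphi$.

By separation, the system $\lambda^\top p_\gamma\ge1$ $(\gamma\in\Gamma_i)$ is feasible. By Cramer's rule it has a solution with $\|\lambda\|_\infty\le k!\,2^{(k-1)\varphi}$. For $w=\theta\delta\,T'^\top\lambda$ we obtain
$$1\le\gamma^\top w=\lambda^\top p_\gamma\le k\cdot k!\,2^{k\varphi}\le (k2^\varphi)^k\le2^{2k\varphi},$$
where the last step uses $k\le\varphi$. ∎

In the other direction, a transversal gives a system that can be aggregated.

**Lemma 2.** *If $(\Gamma_i)$ has a rational transversal $W^*$ of dimension $d$, then it is encoded by a feasible mixed 0–1 system with $D+1$ equations that has a strong aggregation of size $d$. The number of variables and the absolute values of the data are bounded by a polynomial in $\sum_i|\Gamma_i|$ and $\max_\gamma\|\gamma\|_\infty$.*

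*Proof.* Let the columns of $G$ be the $p$ elements of $\bigcup_i\Gamma_i$. None is orthogonal to $W^*$. We can therefore choose $f_i\in W^*$ that is positive on $\Gamma_i$ and orthogonal to no column of $G$. Let $y^i\in\{0,1\}^p$ indicate the columns $g$ with $f_i^\top g>0$. It is the unique maximizer of $f_i^\top Gy$ on $[0,1]^p$. Put $c_i=Gy^i$ and consider

$$
Gy-\sum_i x_ic_i=0,\qquad \sum_i x_i=1,\qquad x\in\{0,1\}^n,\quad y\in[0,1]^p. \tag{1}
$$

Each $(e_i,y^i)$ is a solution. For $\gamma\in\Gamma_i$, changing coordinate $\gamma$ of $y^i$ from $1$ to $0$ gives the residual $-(\gamma,0)$. Thus (1) encodes the family.

Let the rows of $B\in\mathbb Z^{d\times D}$ span $W^*$, and replace the first $D$ equations by $B(Gy-\sum x_ic_i)=0$. A solution of the new system has $x=e_i$ for some $i$, and $f_i^\top Gy=f_i^\top Gy^i$. Hence $y=y^i$, and this aggregation of size $d+1$ is strong.

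Finally, let the integer $M$ exceed the absolute value of the residual of its first equation on the box. Add $M$ times the equation $\sum x_i=1$ to the first equation, and then discard $\sum x_i=1$. Since $\sum x_i-1$ is an integer, the solutions do not change. ∎

## 5. Lower bounds

### 5.1. Two lemmas on rank

The first lemma says that a sequence which grows quickly, and then fails to keep growing, is far from satisfying any short linear recurrence. We use Mahler's inequality [10]: for non-zero polynomials $P$ and $Q$,
$$\|P\|_1\|Q\|_1\le2^{\deg P+\deg Q}\|PQ\|_1 .$$

**Lemma 3.** *Let $(z_i)_{-K<i\le4K}$ be real numbers with $z_0=1$, $|z_i|\le1$ for $i<0$, and $|z_i|\le z_{4K}$ for all $i$. Assume that*
$$z_K\ge2^{8K}\qquad\text{and}\qquad z_{4K}\le2^{-12K}z_K^2 .$$
*Then every $h=(h_0,\dots,h_{K-1})\in\mathbb R^K$ satisfies*
$$\max_{0\le i\le4K}\Big|\sum_{j=0}^{K-1}h_jz_{i-j}\Big|\ \ge\ \|h\|_1 .$$

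*Proof.* Denote the maximum by $\eta$. Define $\rho>0$ by $z_K=2^{6K}\rho^{2K}$, so that $\rho\ge2$ and $z_{4K}\le\rho^{4K}$. Put
$$P(\zeta)=\sum_{0\le j<K} h_j\rho^{-j}\zeta^j,\qquad Z(\zeta)=\sum_{-K<i\le 4K} z_i\rho^{-i}\zeta^i .$$
The degrees of $P$ and $\zeta^{K-1}Z$ sum to at most $6K-2$, and $\|Z\|_1\ge z_K\rho^{-K}=2^{6K}\rho^K$. Mahler's inequality gives
$$\|PZ\|_1\ge4\rho^K\|P\|_1 .$$

To bound $\|PZ\|_1$ from above, we split the coefficients of $PZ$ according to their exponent $i$.

- For $0\le i\le4K$, the coefficient is $\rho^{-i}\sum_jh_jz_{i-j}$. These contribute at most $2\eta$.
- For $i<0$, only terms of $Z$ with negative exponent are involved. These contribute at most $\|P\|_1\sum_{a=1}^{K-1}\rho^a\le\rho^K\|P\|_1$.
- For $i>4K$, only terms of $Z$ with exponent above $3K$ are involved. These contribute at most $\|P\|_1\rho^{4K}\sum_{a>3K}\rho^{-a}\le\rho^K\|P\|_1$.

Therefore $\eta\ge\rho^K\|P\|_1\ge\|h\|_1$. ∎

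In a linear space of real matrices, every member maps the kernel of a member of maximum rank into its image. This observation goes back to Flanders [4], and is close to Amitsur's lemma on locally dependent operators [1]. We need a quantitative version in which the member of maximum rank comes from a short list fixed in advance. The list is found as in the hitting-set argument of Heintz and Schnorr [8]; robust hitting sets appear in [5].

**Lemma 4.** *Let $E(t)=E_0+\sum_{j=1}^\nu t_jE_j$, where the $E_j$ are real $N\times D$ matrices, and let $\mu\ge\max(2,D,\nu)$ be an integer. There is a set $\Theta\subseteq\{1,\dots,6\mu^2\}^\nu$ of $O(\mu^3\log\mu)$ points with the following property. For every subspace $W\subseteq\mathbb R^D$ there is $t\in\Theta$ such that*
$$\operatorname{dist}\big(E_jw,\ E(t)W\big)\le7\mu^3\,\|E(t)w\|_2\qquad\text{for all }w\in W\text{ and }1\le j\le\nu .$$

*Proof.* We begin with one variable.

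**Claim 1.** *Let $\omega$ be a non-zero polynomial map of degree at most $\mu$ from $\mathbb R$ to a Euclidean space. Then $\|\omega'(\tau)\|\le7\mu^2\|\omega(\tau)\|$ for all but at most $2\mu$ integers $\tau$.*

The polynomial $q=\|\omega\|^2$ has at most $2\mu$ complex roots. Discard the integers at distance less than $\frac12$ from a root; there is at most one for each root. For any other integer $\tau$ and any real $|\sigma|\le1/(4\mu)$, factoring $q$ gives
$$q(\tau+\sigma)\le(1+2|\sigma|)^{2\mu}q(\tau)\le3q(\tau).$$
By Bernstein's inequality, a real polynomial of degree at most $\mu$ that is bounded by $1$ in absolute value on $[-a,a]$ has derivative at most $\mu/a$ at $0$. Applying it to the inner products of $\omega(\tau+\sigma)$ with unit vectors gives $\|\omega'(\tau)\|\le4\sqrt3\,\mu^2\|\omega(\tau)\|$. This proves the claim.

For $1\le r\le D$ and a tuple $\mathbf w=(w_1,\dots,w_r)$ of vectors of $\mathbb R^D$, define
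$$\omega_{\mathbf w}(t)=E(t)w_1\wedge\dots\wedge E(t)w_r,\qquad \Psi_t(\mathbf w)=49\mu^6\|\omega_{\mathbf w}(t)\|^2-\sum_{j=1}^\nu\|\partial_j\omega_{\mathbf w}(t)\|^2 .$$
Here $\partial_j=\partial/\partial t_j$, and the exterior power carries its Euclidean norm. Let $\Omega=\{1,\dots,6\mu^2\}^\nu$.

**Claim 2.** *There is $\Theta\subseteq\Omega$ of $O(\mu^3\log\mu)$ points such that, whenever $\omega_{\mathbf w}$ is not identically zero, $\Psi_t(\mathbf w)>0$ for some $t\in\Theta$.*

Fix such a tuple and draw $t$ uniformly from $\Omega$. By the Schwartz–Zippel lemma, $\omega_{\mathbf w}(t)=0$ with probability at most $\mu/(6\mu^2)$. For each $j$, condition on the other coordinates and apply Claim 1. The event
$$\|\partial_j\omega_{\mathbf w}(t)\|>7\mu^2\|\omega_{\mathbf w}(t)\|>0$$
then has probability at most $2\mu/(6\mu^2)$. These $\nu+1$ probabilities sum to at most $\frac12$. Since $\nu<\mu^2$, the set $\Omega_{\mathbf w}=\{t\in\Omega:\Psi_t(\mathbf w)>0\}$ contains at least half of $\Omega$.

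By [18, 14], $a$ real polynomials of degree at most $\delta$ in $v$ variables have at most $(c\,\delta a)^v$ sign patterns, zeros included, where $c$ is an absolute constant. For fixed $r$, the $\Psi_t$ are at most $(6\mu^2)^\mu$ polynomials of degree at most $2\mu$ in at most $\mu^2$ variables. So there are only $2^{O(\mu^3\log\mu)}$ distinct sets $\Omega_{\mathbf w}$. By the union bound, $O(\mu^3\log\mu)$ independent random points meet, with positive probability, all those that contain half of $\Omega$. This proves the claim.

Now let $W$ be given, and let $r=\max_{t\in\mathbb R^\nu}\dim E(t)W$. If $r=0$, every $E_j$ vanishes on $W$ and there is nothing to prove. Otherwise choose $w_1,\dots,w_r\in W$ such that $\omega=\omega_{\mathbf w}$ is not identically zero. By Claim 2, some $t\in\Theta$ satisfies $\omega(t)\ne0$ and $\|\partial_j\omega(t)\|\le7\mu^3\|\omega(t)\|$ for all $j$. In particular, the vectors $E(t)w_i$ form a basis of $E(t)W$.

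Let $w\in W$. By the maximality of $r$, we have $\omega(t')\wedge E(t')w=0$ for all $t'\in\mathbb R^\nu$. Differentiating at $t$ gives
$$\omega(t)\wedge E_jw=-\,\partial_j\omega(t)\wedge E(t)w .$$
The left side has norm $\|\omega(t)\|\operatorname{dist}(E_jw,E(t)W)$. The right side has norm at most $\|\partial_j\omega(t)\|\,\|E(t)w\|_2$. The lemma follows. ∎

### 5.2. The construction

Fix integers $K,L\ge3$. For each *level* $\ell\in\{0,\dots,L-1\}$, put
$$X_\ell=\{-4^\ell j:0\le j<K\},\qquad Y_\ell=\{4^\ell i:0\le i\le4K\}.$$
Fix also a list of $d-1$ non-empty sets of levels, called *blocks*, that together cover all levels. Repetitions are allowed. For a block $I$, put $X_I=\bigcup_{\ell\in I}X_\ell$ and $Y_I=\bigcup_{\ell\in I}Y_\ell$. Let $S\subset\mathbb Z$ be the union of the sets $X_I+Y_I$.

For $u\in\mathbb R^S$, let $H(u)$ be the block-diagonal matrix with one diagonal block
$$(u_{\alpha+\beta})_{\alpha\in X_I,\ \beta\in Y_I}$$
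for each $I$ in the list. If $\ell\in I$, this block contains the Toeplitz submatrix $H_\ell(u)=(u_{\alpha+\beta})_{\alpha\in X_\ell,\,\beta\in Y_\ell}$, which has $K$ rows.

Let $H(u)$ have $N$ rows and $\nu$ columns. Put $D=|S|+N$ and $\mu=D^2$. There are at most $N$ blocks, and $Y_I\subseteq S$ for each of them, so $\nu\le\mu$. Write the vectors of $\mathbb R^D$ as $w=(u,v)$, with $u\in\mathbb R^S$ and $v\in\mathbb R^N$, and define
$$E(t)w=H(u)t-v .$$
Then $E_jw$ is the $j$th column of $H(u)$. Let $\Theta$ be given by Lemma 4. For $t\in\Theta$, let $\Gamma_t$ consist of the following integer linear forms in $w$:

$$u_0,\qquad\text{and}\qquad u_{i+1}-2^{13}u_i\quad(0\le i<K), \tag{2}$$

$$u_\beta\pm u_\alpha\qquad(\alpha,\beta\in S,\ \ \alpha<\beta,\ \ \beta\ge0), \tag{3}$$

$$u_0\pm7\mu^4\,(E(t)w)_i\qquad(1\le i\le N). \tag{4}$$

The total number of these forms and the absolute values of their coefficients are $D^{O(1)}$.

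**Lemma 5.** *The family $(\Gamma_t)_{t\in\Theta}$ has a rational transversal $W^*$ of dimension $d$. More precisely, for each $t$ there is $f_t\in W^*$ at which $u_0=1$ and all the forms of $\Gamma_t$ exceed $\frac12$.*

*Proof.* Put $\xi=2^{14}$, $u^*_\alpha=\xi^\alpha$ and $f_t=(u^*,H(u^*)t)$. At $f_t$, the forms (2) are at least $1$, the forms (3) are at least $1-1/\xi$, and the forms (4) equal $1$. Each diagonal block $(\xi^\alpha\xi^\beta)$ of $H(u^*)$ has rank one. Hence $W^*=\mathbb Ru^*\times\operatorname{Im}H(u^*)$ has dimension $d$, and it contains every $f_t$. ∎

By Lemmas 2 and 5, the family is encoded by a small feasible mixed 0–1 system with $m=D+1$ equations and a strong aggregation of size $d$. We now examine all its other strong aggregations.

**Proposition 3.** *Assume that a system encoding $(\Gamma_t)_{t\in\Theta}$ has a strong aggregation of size $k$ and length $\varphi$. Then there are $u\in\mathbb R^S$ and a set $J$ of levels such that:*

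(i) *$2k\varphi\ge K\,2^{L-|J|}$;*

(ii) *$\|h^\top H_\ell(u)\|_\infty\ge\|h\|_\infty$ for all $\ell\in J$ and all $h\in\mathbb R^K$;*

(iii) *every subspace of $\mathbb R^N$ of dimension greater than $k$ contains a vector $h$ with $\|h^\top H(u)\|_\infty<\|h\|_\infty$.*

*Here $\|\cdot\|_\infty$ is the largest absolute value of an entry.*

*Proof.* Take $W$ from Lemma 1, and then $t\in\Theta$ from Lemma 4. Let $w=(u,v)\in W$ be the vector that Lemma 1 gives for $\Gamma_t$, divided by its coordinate $u_0\ge1$. Thus $u_0=1$, and all the forms (2)–(4) take values in $(0,2^{2k\varphi}]$ at $w$.

For $0\le\ell\le L$, put $a_\ell=\log u_{4^\ell K}$. By (2) and (3), these numbers are well defined and
$$13K\le a_0\le a_1\le\dots\le a_L\le2k\varphi .$$
Let $J$ be the set of levels with $a_{\ell+1}\le2a_\ell-12K$. The quantity $a_\ell-12K$ is at least $K$ for $\ell=0$ and never decreases. It at least doubles at each level outside $J$. This proves (i).

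For $\ell\in J$, the numbers $z_i=u_{4^\ell i}$ satisfy the hypotheses of Lemma 3, by (3), the bound $a_\ell\ge13K$ and the definition of $J$. This proves (ii).

The space $U=E(t)W$ has dimension at most $k$. By (4), $\|E(t)w\|_2<\sqrt N/(7\mu^4)$. By Lemma 4, every column of $H(u)$ is therefore at distance less than $\sqrt N/\mu$ from $U$. A subspace of dimension greater than $k$ contains a vector $h\perp U$ with $\|h\|_\infty=1$. Since $\|h\|_2\le\sqrt N$, every entry of $h^\top H(u)$ has absolute value less than $N/\mu\le1$. This proves (iii). ∎

### 5.3. The case of size two

We first put all the levels in one block.

**Theorem 1.** *For all integers $K,L\ge3$, there is a small feasible mixed 0–1 system with $m$ equations, $K\le m\le5K^2L^2$, such that:*

1. *it has a strong aggregation of size two;*
2. *every strong aggregation of size less than $K$ has length at least $2^{L-1}$.*

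*Proof.* Use the single block $\{0,\dots,L-1\}$, so that $d=2$. We have $K\le N\le KL$ and $|S|\le KL(4KL+1)$. Hence $D+2\le5K^2L^2$.

Apply Proposition 3 to a strong aggregation of size $k<K$, and suppose that $J$ contains a level $\ell$. By (ii), the vectors supported on the rows $X_\ell$ form a subspace of dimension $K$ that contradicts (iii). So $J$ is empty, and (i) gives $\varphi\ge K2^L/(2k)\ge2^{L-1}$. ∎

With $K=L$, the length is $2^{\Omega(m^{1/4})}$. By Proposition 2, small systems never need more than $2^{O(m)}$ at size two.

### 5.4. The general case

We now give each level its own blocks, so that the ranks add up. Repeating the blocks makes the rows of $H(u)$ account for almost all the equations.

**Theorem 2.** *Let $0<\varepsilon<1$ and $s=\lceil10/\varepsilon\rceil$. For all integers $K,L\ge3$, there is a small feasible mixed 0–1 system with $m$ equations, $sKL\le m\le(s+5)KL$, such that:*

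1. *it has a strong aggregation of size $sL+1$;*
2. *every strong aggregation of size at most $(1-\varepsilon)m$ has length at least $2^{\varepsilon L/2}/(2sL)$.*

*Proof.* Use each singleton $\{\ell\}$ as a block $s$ times. Then $d=sL+1$, $N=sKL$ and $|S|\le(5K-1)L+1$. Hence $D+2\le(s+5)KL$.

Apply Proposition 3 to a strong aggregation of size $k\le(1-\varepsilon)m$. The vectors supported on the blocks $\{\ell\}$ with $\ell\in J$ form a subspace of dimension $sK|J|$. Since $H(u)$ is block-diagonal, (ii) gives $\|h^\top H(u)\|_\infty\ge\|h\|_\infty$ on this subspace. By (iii),
$$sK|J|\le k\le(1-\varepsilon)\Big(1+\frac\varepsilon2\Big)sKL\le\Big(1-\frac\varepsilon2\Big)sKL .$$
Thus $L-|J|\ge\varepsilon L/2$ and $k\le sKL$. The bound on the length now follows from (i). ∎

**Corollary 1.** *There are sequences of small feasible mixed 0–1 systems, with $m\to\infty$, of each of the following kinds.*

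(a) *Size two is attainable, but every strong aggregation of size at most $\sqrt m/(3\log^2m)$ has length $m^{\Omega(\log m)}$.*

(b) *Size $O(\log^4m)$ is attainable, but every strong aggregation of size at most $(1-2/\log m)\,m$ has length $m^{\Omega(\log m)}$.*

(c) *For any fixed $0<\varepsilon<1$ and $C\ge1$: size $O_{\varepsilon,C}(\log m)$ is attainable, but every strong aggregation of size at most $(1-\varepsilon)m$ has length greater than $m^C$.*

*Proof.* Let $K=2^\kappa$ with $\kappa$ a large integer. In all three cases below, $\kappa\le\log m=O(\kappa)$.

For (a), use Theorem 1 with $L=\kappa^2$. Then $K\ge\sqrt{m/5}/\kappa^2>\sqrt m/(3\log^2m)$.

For (b), use Theorem 2 with $\varepsilon=1/\kappa$ and $L=\kappa^3$. Then $\log m\le2\kappa$, so $\varepsilon\le 2/\log m$. The length is at least $2^{\kappa^2/2}/(20\kappa^4)$.

For (c), use Theorem 2 with $L=\lceil4C\kappa/\varepsilon\rceil$. Then $m=O(\kappa2^\kappa)$, while the length is $\Omega(2^{2C\kappa}/\kappa)$. ∎

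A polynomial-time algorithm writes at most $m^C$ bits on a small system, for some constant $C$. On the systems in (c), any strong aggregation that it outputs has size $\Omega(m/\log m)$ times the minimum. These systems have $\operatorname{rank}(G)+1\le m$, so the size in Proposition 1 cannot be reduced by any constant factor on them.

## 6. Other forms of the problem

The lower bounds in Theorems 1 and 2 hold for any system that encodes $(\Gamma_t)$ with $D+1$ or $D+2$ equations. To extend the theorems, it is therefore enough to modify the system (1). We keep the notation of Lemma 2.

### 6.1. The pointed case

For purely integer systems without upper bounds, a pointed cone gives size one in polynomial time [13].

**Proposition 4.** *Theorems 1 and 2 hold for systems $Ax+Gy=b$, $x\in\mathbb Z^n_+$, $y\in\mathbb R^p_+$ whose columns generate a pointed cone, with attainable sizes $3$ and $sL+2$ respectively.*

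*Proof.* Let $Q$ be the set of all points $c_i$ and $c_i-\gamma$ with $\gamma\in\Gamma_i$. These are images of points of the cube under the matrix $G$ of Lemma 2, so $c_i$ is the unique maximizer of $f_i$ on $Q$. Consider
$$\sum_{q\in Q}y_q\,q-\sum_ix_ic_i=0,\qquad\sum_qy_q=1,\qquad\sum_ix_i=1,\qquad x\in\mathbb Z_+^n,\quad y\in\mathbb R_+^Q .$$
The sum of the last two rows is positive, so the cone is pointed. The point $(e_i,e_{c_i})$ is a solution, and $(e_i,e_{c_i-\gamma})$ has residual $-(\gamma,0)$. The system is thus small and feasible, and it encodes the family.

Multiply the first $D$ equations by $B$. A solution still has $x=e_i$ for some $i$, and $\sum_q y_qf_i^\top q=f_i^\top c_i$. Hence $y=e_{c_i}$. Next replace $\sum y_q=1$ by $\sum x_i+\sum y_q=2$, which bounds all the variables. The equation $\sum x_i=1$ can then be merged into the first one, as in Lemma 2. The resulting size is $d+1$. ∎

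### 6.2. Weak aggregation

A *weak* aggregation only has to preserve feasibility or infeasibility. Our variables are already bounded, and we leave their bounds unchanged.

**Proposition 5.** *Theorems 1 and 2 hold with "feasible" replaced by "infeasible" and "strong" replaced by "weak".*

*Proof.* Let $o\in\mathbb Z^D$ be the vector of the form $u_0$, and take the vectors $f_t$ of Lemma 5. Let the columns of $G$ be the vectors $2\gamma-o$ with $\gamma\in\bigcup_t\Gamma_t$. Let $y^t$ indicate the columns on which $f_t$ is positive. By Lemma 5, these include $2\gamma-o$ for every $\gamma\in\Gamma_t$. Form the system (1) with $c_t=Gy^t+o$.

Changing coordinate $2\gamma-o$ of $y^t$ to zero gives, at $x=e_t$, the residual $-2(\gamma,0)$. So the system encodes the family. Moreover, $f_t^\top c_t$ exceeds the maximum of $f_t^\top Gy$ on the cube by one. Hence the system is infeasible, and so is its aggregation of size $d$ built as in Lemma 2. For an infeasible system, weak and strong aggregations coincide. ∎

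### 6.3. Arbitrary equivalent systems

One could try to avoid the lower bounds by using equations that are not linear combinations of the given ones. We finish by excluding this.

**Proposition 6.** *In Theorem 2, and in Theorem 1 with size three in place of two, the system can be chosen so that the lower bound applies to every system of rational linear equations with the same variables, bounds and solutions.*

*Proof.* We enlarge (1) so that every equation satisfied by all its solutions is a combination of its rows. Let $\mathcal G$ consist of the vectors $\pm e_1,\dots,\pm e_D$ and, for each $\gamma$ in the family, the non-zero points of a shortest lattice path from $0$ to $\gamma$. Then $|\mathcal G|=D^{O(1)}$. Let the columns of $G$ be the vectors $2g$ with $g\in\mathcal G$.

By enlarging $W^*$ if necessary, we may assume that $d\ge3$. The condition that the rows of $B$ span a transversal is open. After a rational perturbation and a scaling, we may thus assume that $B$ is injective on the span of any three columns of $G$. Let $W^*$ be its row space, and define $f_i$, $y^i$ and $c_i$ as in Lemma 2.

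For each plane $\Pi$ spanned by two columns of $G$, the injectivity gives $f_\Pi\in W^*$ that is orthogonal to $\Pi$ and to no column outside $\Pi$. Let $y^\Pi$ equal $1$, $\frac12$ or $0$ on the columns where $f_\Pi$ is positive, zero or negative, respectively. Put $c_\Pi=Gy^\Pi\in\mathbb Z^D$, and add a binary variable $x_\Pi$ to both sums in (1). The system remains small and feasible, and it encodes the family with $\theta=2$.

The aggregation of Lemma 2 is still strong. Indeed, let $y$ lie in the cube with $BGy=Bc_\Pi$. Then $y$ maximizes $f_\Pi^\top Gy$, so it agrees with $y^\Pi$ on the columns outside $\Pi$. Hence $G(y-y^\Pi)\in\Pi\cap\ker B=\{0\}$.

Now let $\alpha^\top x+\beta^\top y=\beta_0$ be a rational equation satisfied by all solutions. If $z\in\ker G$ is supported on the columns in a plane $\Pi$, then $(e_\Pi,y^\Pi+\eta z)$ is a solution for all small $\eta$, so $\beta^\top z=0$. In particular, $\beta_{-e_j}=-\beta_{e_j}$, and $\beta_g=\beta_{g'}+\beta_{g''}$ whenever $g=g'+g''$ in $\mathcal G$. Induction along the lattice paths gives $\beta=G^\top w$, where $w_j=\beta_{e_j}/2$.

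Every binary variable $x_i$, including the new ones, equals one in some solution. Hence $\alpha_i=\beta_0-w^\top c_i$. The equation is therefore the combination of the rows with multipliers $(w,\beta_0)$, and every equivalent system is a strong aggregation. ∎

We do not know whether the order $\sqrt m$ in Corollary 1(a) can be raised, nor how to construct the set $\Theta$ deterministically in polynomial time.
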